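# Error Budgets Characterize Prediction Sets under Generalized Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised conformal classifiers such as BCOPS and CSForest learn their scores from the unlabeled test cohort, but calibrate every class at the same fixed level. This guarantees coverage of inliers under arbitrary label shift, even with outliers present. We ask what other ways there are to obtain this guarantee from a cohort, and we describe all of them. Each gives the test points data-dependent error budgets, and tests a label at the average budget over swaps of the test point with that label's training points. The description is exact under the exchangeability property behind CSForest. Under independent sampling it holds after bagging, up to a polynomially small error that does not depend on the dimension. For predictors with exactly nominal coverage no bagging is needed, and allowing any outliers then forces per-class calibration. We also find, in closed form, how many outliers a classifier must tolerate before per-class calibration is optimal.

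## 1 INTRODUCTION

A set-valued classifier reports the labels that are plausible for a test point, and can flag an outlier by reporting none. In applications the class frequencies often change after training, and new classes appear. For this setting Han, Xu and Guan (2024) proposed CSForest, building on BCOPS (Guan and Tibshirani, 2022). They prove coverage for each class separately, and deduce that inliers are covered whatever the test frequencies are.

For a classifier that sees one test point at a time, this deduction loses nothing, since the shift could put all its mass on the worst class. CSForest, however, sees the whole test cohort, and the cohort carries information about the shift. *Is per-class calibration still the only way to cover the inliers under every shift? If not, what are the other ways?*

The answer depends on how much of the cohort is known to consist of inliers. Our contributions are as follows.

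1. We show that a predictor is valid under the exchangeability property used for CSForest if and only if it admits an error budget (Theorem 3.3). Per-class calibration is the constant budget.
2. We extend this converse to independent sampling. A predictor is valid if and only if its bagged versions admit budgets at asymptotically the same level (Theorem 3.4). Predictors with exactly nominal coverage are characterized at every sample size (Theorem 3.5).
3. We identify the smallest attainable set size, and the inlier fraction above which the per-class oracle can be beaten (Proposition 3.1).

## 2 RELATED WORK

**Distribution Shift.** In the generalized label shift (GLS) model of Guan and Tibshirani (2022), class $k\in[K]$ has feature law $P_k$ in both the training and the test data. The test features have law

$$Q=\sum_{k=1}^K\tilde\pi_kP_k+\delta P_R, \tag{1}$$

where $P_R$ is an arbitrary outlier law. The weights need not be identifiable (Blanchard et al., 2010).

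For $\delta=0$, Podkopaev and Ramdas (2021) give two methods. Per-class calibration is valid in finite samples, and calibration with estimated weights is valid asymptotically. Si et al. (2024) and Li, Han and Ma (2026) obtain finite-sample guarantees from confidence regions for the weights. Protection against all mixtures compatible with the test law has also been studied for selection problems (arXiv:2612.14185). These works construct valid methods. Our aim is to describe every valid method, with outliers allowed.

**Conformal Prediction.** Under exchangeability, every valid symmetric predictor is dominated by a conformal one (Vovk et al., 2005). Nouretdinov et al. (2003) and Vovk (2025) study approximate versions under independence. Z. Li (2026) gives a necessary and sufficient condition for coverage under covariate shift with a given weight function.

Exact results of this kind condition on the unordered labeled data. With an unlabeled cohort, that argument gives a separate constraint for every possible labeling. We show that these constraints can be certified by one statistic that does not use the test labels.

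**Budgets.** Bounding a sum of errors by conditional expectations of data-dependent budgets is an idea of Luo, Fithian and Lei (2022). They use it for false discovery rate control, extending Fithian and Lei (2022). The sufficiency of budgets below is their accounting applied to conformal swaps. The necessity results are, to our knowledge, new.

## 3 ERROR BUDGETS FOR SET-VALUED PREDICTION

The data $D$ consist of $n_k\ge1$ training features $X_{k1},\dots,X_{kn_k}$ from each class and a cohort $X_1,\dots,X_m$, all in $\mathbb R^p$. The cohort labels $Y_i\in[K]\cup\{R\}$ are hidden.

For $\rho\in(0,1]$, let $\mathrm{GLS}(\rho)$ be the following model. All observations are independent, $X_{kj}\sim P_k$, and the pairs $(X_i,Y_i)$ follow (1) with $\delta\le1-\rho$. The laws $P_k$ and $P_R$ are arbitrary and may be discrete. We write $Pf=\int f\,dP$ and $P_\pi=\sum_k\pi_kP_k$.

A possibly randomized predictor returns sets $C_1,\dots,C_m\subseteq[K]$. We describe it by its exclusion probabilities

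$$\phi_{ik}(D)=\mathbb P[k\notin C_i\mid D].$$

All functions of $D$ are measurable and ignore the order within each training class. Predictors also treat the cohort symmetrically. Shuffling the input enforces both conventions.

Fix $\alpha\in(0,1)$. A predictor is *valid* under a law if

$$\mathrm{Ex}_\alpha(\phi):=\mathbb E\sum_{i:\,Y_i\ne R}\big(\phi_{iY_i}(D)-\alpha\big)\le0, \tag{2}$$

and *exact* if equality holds. Under $\mathrm{GLS}(\rho)$, validity says that

$$\mathbb P[Y_i\in C_i\mid Y_i\neq R]\ge1-\alpha .$$

This is the inlier guarantee of Han et al. (2024), whose guaranteed error level is twice their nominal one.

We first determine how small valid sets can be. Let $\Lambda_\rho$ be the set of probability vectors $\pi$ with $\rho P_\pi\le Q$ as measures. Define

$$L(\rho)=\inf\Big\{\sum_kQ(1-\psi_k):\ 0\le\psi_k\le1,\ \ \sum_k\pi_kP_k\psi_k\le\alpha\ \text{ for all }\pi\in\Lambda_\rho\Big\}. \tag{3}$$

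Let $L_{\rm pc}$ be the same infimum under the per-class constraints $P_k\psi_k\le\alpha$. This is the oracle size for BCOPS, and for CSForest with weight $w=0$. Its oracle scores are $s_k=dP_k/dQ$.

**Proposition 3.1.** *Fix $\rho\in(0,1]$.*

*(a) A predictor valid under $\mathrm{GLS}(\rho)$ has $\mathbb E|C_i|\ge L(\rho)$ at every law in the model, for all sample sizes.*

*(b) There is one sequence of predictors, each valid under $\mathrm{GLS}(\rho)$, such that $\mathbb E|C_i|\to L(\rho)$ at every law in the model as $\min(m,n_1,\dots,n_K)\to\infty$.*

*(c) Suppose that every $\tilde\pi_k>0$ and that $s_k(X)$, $X\sim P_k$, has a unique $\alpha$-quantile $\tau_k$. Then $L(\rho)=L_{\rm pc}$ if and only if*

$$\rho\le\rho^*:=\frac{\sum_k1/\tau_k}{\operatorname{ess\,sup}_Q\sum_ks_k/\tau_k}. \tag{4}$$

Thus per-class calibration gives needlessly large sets when $\rho>\rho^*$. We now describe what can replace it.

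For $1\le j\le n_k$, let $D^{ikj}$ be $D$ with $X_i$ and $X_{kj}$ interchanged, and let $D^{ik0}=D$. Define the *swap average*

$$S_{ik}f(D)=\frac1{n_k+1}\sum_{j=0}^{n_k}f(D^{ikj}).$$

A joint law of $D$ and the labels is a *swap law* if

$$\mathbb E\big[\mathbf 1\{Y_i=k\}f(D)\big]=\mathbb E\big[\mathbf 1\{Y_i=k\}S_{ik}f(D)\big]\quad\text{for all }i,k\text{ and bounded }f. \tag{5}$$

In words, a test point of class $k$ is exchangeable with the training points of class $k$, given the other features. This is the property of the data that the coverage proof for CSForest uses. GLS laws have it, also conditionally on the labels.

For $1\le\ell\le m$, an *$(\alpha,\ell)$-budget* is a family of bounded real functions $b_1(D),\dots,b_m(D)$ such that

$$\frac1{|I|}\sum_{i\in I}b_i(D)\le\alpha\quad\text{for every }D\text{ and every }I\subseteq[m]\text{ with }|I|\ge\ell. \tag{6}$$

Individual values $b_i(D)$ may be negative. The budget *funds* a predictor if

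$$S_{ik}\phi_{ik}\le S_{ik}b_i\quad\text{for all }i,k\text{ and all data sets}. \tag{7}$$

Neither condition involves a distribution or a test label. Algorithm 1 turns a budget into a predictor.

> **Algorithm 1: Budgeted conformal prediction**
>
> **Input:** Data $D$, score functions $s_{ik}$, and a budget with $S_{ik}b_i\ge0$ everywhere.
>
> For each test point $i$ and class $k$:
> 1. Set $\alpha_{ik}=S_{ik}b_i(D)$.
> 2. Compute $\sigma_j=s_{ik}(D^{ikj})$ for $j=0,\dots,n_k$.
> 3. Draw $U\sim\mathrm{Unif}(0,1)$ and set $p_{ik}=\big(\#\{j:\sigma_j<\sigma_0\}+U\,\#\{j:\sigma_j=\sigma_0\}\big)/(n_k+1)$.
>
> **Output:** $C_i=\{k:p_{ik}>\alpha_{ik}\}$.

The level $\alpha_{ik}$ is the same on all $n_k+1$ swapped data sets, and $p_{ik}$ is uniform when one of them is chosen at random. Hence $S_{ik}\phi_{ik}=\min(1,\alpha_{ik})$, and (7) holds.

**Remark 3.2.** Some lower bound on the inlier fraction is needed for any gain. Given $Q$, put weight $t$ on class $k$ and weight $1-t$ on outliers with law $Q$. Letting $t\to0$ shows that validity for all $\delta<1$ implies per-class coverage. Correspondingly, (6) with $\ell=1$ says that $b_i\le\alpha$.

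Our first theorem shows that budgets account for all valid predictors.

**Theorem 3.3.** *A predictor is valid under every swap law having at least $\ell$ inliers almost surely if and only if it is funded by an $(\alpha,\ell)$-budget.*

Independence is stronger than (5), and a predictor can exploit it. For example, let $K=n_1=m=1$ and $\alpha\le1/2$. Exclude the label with probability $2\alpha$ when exactly one of the two features lies in a fixed half-space, and keep it otherwise. This rule is valid under independence, but no budget funds it.

Bagging removes every such exception. Given $\phi$, define $\phi^M$ on data sets with $M$ points in each training class and $M$ in the cohort, as follows. To predict at $X_i$, draw with replacement $n_k$ points from each class and $m-1$ points from the cohort. Then apply $\phi$ to $X_i$ and these draws. Under a GLS law, the output at a test point converges in total variation to that of $\phi$, because repeated indices become unlikely.

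**Theorem 3.4.** *A predictor $\phi$ is valid under $\mathrm{GLS}(\rho)$ if and only if there are $\varepsilon_M\to0$ such that $\phi^M$ is funded by an $(\alpha+\varepsilon_M,\lceil\rho M\rceil)$-budget. In that case, whenever $M^{2/5}\ge m+\max_kn_k$, one can take*

$$\varepsilon_M=\frac{12\,m\sqrt{\log(K+1)}}{\rho\,M^{1/5}}.$$

For exact predictors, neither bagging nor an error term is needed.

**Theorem 3.5.** *Fix any sample sizes.*

*(a) A predictor is exact under $\mathrm{GLS}(1)$, that is, under every label shift without outliers, if and only if there are bounded functions $b_i$ with*

$$\frac1m\sum_{i=1}^mb_i\equiv\alpha\qquad\text{and}\qquad S_{ik}\phi_{ik}\equiv S_{ik}b_i\quad\text{for all }i,k.$$

*(b) For any $\rho<1$, a predictor is exact under $\mathrm{GLS}(\rho)$ if and only if $S_{ik}\phi_{ik}\equiv\alpha$ for all $i,k$.*

Part (a) is an analogue, for hidden labels, of the Neyman structure of similar tests (Lehmann and Scheffé, 1950).

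The class in (a) is strictly larger than that in (b) when $K,m\ge2$. Take a nonconstant $g:\mathbb R^p\to[0,1]$ and $0<t\le\min(\alpha,1-\alpha)$, and run Algorithm 1 with

$$b_i=\alpha+t\Big(g(X_i)-\frac1m\sum_jg(X_j)\Big).$$

The result is exact under every label shift without outliers. Its error on class $k$ is $\alpha+t(1-1/m)(P_kg-Qg)$.

All proofs are in Appendix A.

## 4 EXAMPLES

Both examples are computed analytically, with $\alpha=0.05$.

### 4.1 Two Gaussian Classes

Let $P_1=N(0,1)$, $P_2=N(2,1)$ and $Q=0.9P_1+0.1P_2$. The per-class oracle includes label 1 for $x<1.645$ and label 2 for $x>0.355$. This gives $L_{\rm pc}\approx1.31$.

Here $1/\tau_1\approx1.26$ and $1/\tau_2\approx3.37$, so $\rho^*\approx0.14$. Per-class calibration is therefore optimal only for a user who must tolerate cohorts made up of about 86% outliers or more.

Suppose instead that at most 20% are outliers. Then $\Lambda_{0.8}=\{\pi:\pi_2\le1/8\}$, and the class errors $(0.02,0.26)$ are feasible in (3). They give $L(0.8)<1.09$.

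### 4.2 One Training Point per Class

Let every $n_k=1$, and fix a radius $r$. Call a cohort point an *orphan* if no training point lies within distance $r$ of it. Let $O(D)$ be the number of orphans. Run Algorithm 1 with

$$s_{ik}=O(D),\qquad b_i=\alpha\ell\,\frac{\mathbf 1\{X_i\text{ is an orphan}\}}{\max(1,O(D))}.$$

The $b_i$ are nonnegative and sum to at most $\alpha\ell$. So the predictor is valid for all feature laws and all label vectors with at least $\ell$ inliers, however badly $r$ was chosen.

Now suppose that there happen to be no outliers, and that two points are within distance $r$ exactly when they share a class. Let $m_k$ be the number of cohort points in class $k$. Then $O(D)=0$. The true label has level zero and is kept. For a wrong label $k$, the swap creates $m_k+1$ orphans, so

$$p_{ik}=U/2,\qquad \alpha_{ik}=\frac{\alpha\ell}{2(m_k+1)}.$$

Every set is therefore the correct singleton once $\alpha\ell\ge1+\max_km_k$.

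This holds with $K=1000$, ten cohort points per class and $\ell=m/2$. By comparison, the constant budget forces $\phi_{ik}\le2\alpha$. Any per-class conformal predictor then returns at least 900 labels on average, whatever its scores.

## 5 DISCUSSION

Per-class coverage is forced if outliers may make up almost the whole cohort, or if coverage must remain exact in their presence. Otherwise the cohort can be used to set the levels as well as the scores, and error budgets describe the ways of doing so. The resulting guarantee is an average over inliers. As Section 4.1 shows, a rare class may be covered much less often than $1-\alpha$.

**Future Work.** Our converses obtain the budget from a linear system of exponential size, so they do not give an efficient way to find it. We also do not know the best dependence on $m$ and $M$ in Theorem 3.4.

## References

Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *JMLR* 11.

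Brandão, F. and Harrow, A. (2013). Quantum de Finetti theorems under local measurements with applications. *STOC*.

De Concini, C. and Strickland, E. (1981). On the variety of complexes. *Advances in Mathematics* 41.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Annals of Statistics* 50.

Guan, L. and Tibshirani, R. (2022). Prediction and outlier detection in classification problems. *JRSS B* 84.

Han, Y., Xu, M. and Guan, L. (2024). Conformalized semi-supervised random forest for classification and abnormality detection. *AISTATS*. arXiv:2302.02237.

Lehmann, E. L. and Scheffé, H. (1950). Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā* 10.

Li, M., Han, K. and Ma, Y. (2026). From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802.

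Li, Z. (2026). Finite-sample optimal conformal prediction sets under covariate shift. arXiv:2610.37866.

Luo, Y., Fithian, W. and Lei, L. (2022). Improving knockoffs with conditional calibration. arXiv:2208.09542.

Nouretdinov, I., V'yugin, V. and Gammerman, A. (2003). Transductive confidence machine is universal. *ALT*.

Podkopaev, A. and Ramdas, A. (2021). Distribution-free uncertainty quantification for classification under label shift. *UAI*.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

*Robust selection under partially identified label shift* (2026). arXiv:2612.14185.

Si, W., Park, S., Lee, I., Dobriban, E. and Bastani, O. (2024). PAC prediction sets under label shift. *ICLR*.

Vovk, V. (2025). Randomness, exchangeability, and conformal prediction. arXiv preprint.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

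## A PROOFS

### A.1 Proof of Proposition 3.1

**(a)** Let $\psi_k(x)$ be the mean of $\phi_{1k}$ when $X_1$ is fixed at $x$ and the other observations are drawn from their laws. It depends only on $P_1,\dots,P_K$ and $Q$, and $\mathbb E|C_1|=\sum_kQ(1-\psi_k)$.

For $\pi\in\Lambda_\rho$, the decomposition $Q=\rho P_\pi+(Q-\rho P_\pi)$ defines a law in $\mathrm{GLS}(\rho)$ with the same $P_k$ and $Q$. Validity at that law gives $\sum_k\pi_kP_k\psi_k\le\alpha$. So $\psi$ is feasible in (3).

**(b)** We use a confidence region for the weights, as in the work cited in Section 2. Let $N=\min(m,n_1,\dots,n_K)$. Choose finite partitions of $\mathbb R^p$ that are nested in $N$, generate the Borel sets, and have $J\le1+\log N$ cells.

Select $\lfloor\sqrt N\rfloor$ pilot points at random from each class and from the cohort. Let $\hat P_k,\hat Q$ be their cell frequencies. Put

$$\epsilon=N^{-1/8},\qquad \zeta=2(K+1)J\exp(-2\lfloor\sqrt N\rfloor\epsilon^2).$$

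Let $G$ be the event that every cell frequency is within $\epsilon$ of its mean. Hoeffding's inequality gives $\mathbb P(G)\ge1-\zeta$.

Let $\hat\Lambda$ contain the probability vectors $\pi$ with $\rho\hat P_\pi\le\hat Q+2\epsilon$ on every cell. Choose cellwise constant $\hat\psi_k\in[0,1]$ minimizing $\sum_k\hat Q(1-\hat\psi_k)$ subject to

$$\sum_k\pi_k\hat P_k\hat\psi_k\le\alpha-J\epsilon-\zeta\quad\text{for all }\pi\in\hat\Lambda. \tag{8}$$

If the right side is negative, set $\hat\psi=0$. Pilot test points receive the set $[K]$. Any other test point excludes $k$ with probability $\hat\psi_k(X_i)$.

On $G$, the true vector $\tilde\pi/(1-\delta)$ lies in $\Lambda_\rho\subseteq\hat\Lambda$. When (8) is imposed, the inlier error is therefore at most $\alpha-\zeta$ on $G$, and at most $\alpha$ overall. This proves validity.

For the size, take a nearly optimal $\psi$ in (3). Multiply it by a constant slightly below one, and approximate it in $L^1(Q+\sum_kP_k)$ by functions constant on the cells of one of the partitions. It remains nearly optimal, and its constraints hold with a uniform positive margin.

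On $G$, every $\pi\in\hat\Lambda$ satisfies $\rho P_\pi(B)\le Q(B)+4J\epsilon$ for all unions $B$ of cells. Since $J\epsilon\to0$, every limit point of such vectors lies in $\Lambda_\rho$. By compactness, $\psi$ satisfies (8) on $G$ for all large $N$. Then

$$\sum_kQ(1-\hat\psi_k)\le\sum_kQ(1-\psi_k)+2KJ\epsilon.$$

Both $\zeta$ and the pilot fraction tend to zero. Together with (a), this proves (b).

**(c)** Let $q_k$ be the quantile function of $s_k$ under $P_k$. By the Neyman–Pearson lemma, the least value of $Q(1-\psi)$ subject to $P_k\psi\le a$ is

$$T_k(a)=\int_a^1\frac{du}{q_k(u)}.$$

This function is convex, with $T_k'(\alpha)=-1/\tau_k$. Also, $L(\rho)$ is the infimum of $\sum_kT_k(a_k)$ over $a\in[0,1]^K$ with $\pi\cdot a\le\alpha$ for all $\pi\in\Lambda_\rho$.

The point $(\alpha,\dots,\alpha)$ has value $L_{\rm pc}$. Its feasible directions are the $v$ with $\pi\cdot v\le0$ for all $\pi\in\Lambda_\rho$. It is optimal exactly when $\sum_kv_k/\tau_k\le0$ for all such $v$.

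By the bipolar theorem, this means that $(1/\tau_k)_k$ lies in the cone generated by $\Lambda_\rho$. That cone is closed, because $\Lambda_\rho$ is a compact subset of the simplex. The normalization of $(1/\tau_k)_k$ belongs to $\Lambda_\rho$ exactly when (4) holds. ∎

### A.2 Proof of Theorem 3.3

**Sufficiency.** Apply (5), then (7), then (5) again:

$$\mathrm{Ex}_\alpha(\phi)=\sum_{i,k}\mathbb E\big[\mathbf 1\{Y_i=k\}(S_{ik}\phi_{ik}-\alpha)\big]\le\mathbb E\sum_{i:\,Y_i\ne R}(b_i-\alpha). \tag{9}$$

The right side is nonpositive by (6).

**Necessity.** Fix a list $z$ of $m+\sum_kn_k$ features. Let $\Omega$ be the finite set of ways to distribute its indices among the unordered training classes and the ordered cohort positions. Each $\omega\in\Omega$ gives a data set $D(\omega,z)$. On $\mathbb R^\Omega$, the operator $S_{ik}$ averages over the blocks of a partition. It is therefore an orthogonal projection that preserves nonnegativity.

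Put $u_{ik}(\omega)=\phi_{ik}(D(\omega,z))-\alpha$. Consider the following system in $h_1,\dots,h_m\in\mathbb R^\Omega$:

$$\sum_{i\in I}h_i\le0\quad(|I|\ge\ell),\qquad S_{ik}h_i\ge S_{ik}u_{ik}\quad(\text{all }i,k). \tag{10}$$

Suppose it is infeasible. Farkas' lemma gives multipliers $\lambda(\omega,I)\ge0$ and $\mu_{ik}(\omega)\ge0$ such that, with $\nu_{ik}=S_{ik}\mu_{ik}$,

$$\sum_{I\ni i}\lambda(\omega,I)=\sum_k\nu_{ik}(\omega)\quad\text{for all }i,\omega,\qquad\sum_{i,k}\langle\nu_{ik},u_{ik}\rangle>0.$$

In particular $\lambda\neq0$. Rescale the multipliers so that $\lambda$ is a probability distribution, and draw $(\omega,I)$ from it. Set $Y_i=R$ for $i\notin I$. For $i\in I$, set $Y_i=k$ with probability proportional to $\nu_{ik}(\omega)$.

Then $\mathbb P[\omega,\,Y_i=k]=\nu_{ik}(\omega)$. Since $S_{ik}\nu_{ik}=\nu_{ik}$, this is a swap law. It has at least $\ell$ inliers, and $\mathrm{Ex}_\alpha(\phi)>0$ under it. This contradicts validity, so (10) is feasible for every $z$.

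It remains to choose the solutions consistently. Let $h(\cdot\,;z)$ be the unique solution of least Euclidean norm. It equals the pseudoinverse of the active constraint rows applied to their right sides. The constraint matrix does not depend on $z$, and there are finitely many possible active sets. So $h$ is bounded and measurable in $z$.

Two pairs $(\omega,z)$ giving the same data set differ by a relabeling of indices. By uniqueness, they give the same value of $h_i$. Thus $b_i(D(\omega,z))=\alpha+h_i(\omega;z)$ is well defined, and (10) gives (6) and (7). ∎

### A.3 Proof of Theorem 3.4

**Sufficiency.** Take a GLS law with $\delta<1-\rho$ or $\delta=0$. With probability tending to one, a cohort of size $M$ has at least $\rho M$ inliers. Conditioning on the labels and using Theorem 3.3 gives $\mathrm{Ex}_\alpha(\phi^M)/M\le o(1)$.

With probability tending to one, the bagging draws have distinct indices and avoid the point being predicted. Hence $\mathrm{Ex}_\alpha(\phi^M)/M\to\mathrm{Ex}_\alpha(\phi)/m$, and $\phi$ is valid at this law. The case $\delta=1-\rho>0$ follows by continuity in the mixture weights.

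**Necessity.** Fix a swap law for the large data set $D$ with at least $\rho M$ inliers. By Theorem 3.3, it suffices to prove that $\phi^M$ is valid at level $\alpha+\varepsilon_M$ under it. We show that a small subsample is close to a mixture of $\mathrm{GLS}(\rho)$ samples. Step 2 uses the conditioning argument of correlation rounding and information-theoretic de Finetti theorems (Raghavendra and Tan, 2012; Brandão and Harrow, 2013).

Put

$$L=\lceil M^{2/5}\rceil,\qquad\beta=2L^2/M,\qquad\gamma=\sqrt{\log(K+1)/(2L)}.$$

Write $\approx_\epsilon$ for total variation distance at most $\epsilon$. Let $(X,Y)$ be a uniformly chosen cohort point with its label. A *block* consists of $L$ uniform draws from the cohort features and $L$ from each training class. Let $W_1,\dots,W_L$ be blocks. All indices are drawn independently.

Define a random map $\mathsf T$ on labeled points. It leaves $(x,R)$ unchanged. It sends $(x,k)$ to $(x',k)$, where $x'$ is a fresh uniform draw from training class $k$.

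*Step 1: one test point can be replaced by a training point.* We claim that

$$(W_{\le L},X,Y)\approx_\beta(W_{\le L},\mathsf T(X,Y)). \tag{11}$$

For a function $f$ with values in $[0,1]$, let $F_k(x,D)=\mathbb E[f(W_{\le L},x,k)\mid D]$. Apply (5) to $F_k(X_i,D)$ and move the term $j=0$ to the left. This gives

$$\mathbb E\big[\mathbf 1\{Y_i=k\}F_k(X_i,D)\big]=\mathbb E\Big[\mathbf 1\{Y_i=k\}\frac1M\sum_{j=1}^MF_k(X_{kj},D^{ikj})\Big].$$

The blocks use one of the two swapped positions with probability at most $\beta$. Hence $|F_k(x,D^{ikj})-F_k(x,D)|\le\beta$. Summing over $k$ and averaging over $i$ proves (11).

*Step 2: the label can be simulated.* By the chain rule for mutual information,

$$\sum_{t=0}^{L-1}I(Y;W_{t+1}\mid X,W_{\le t})\le\log(K+1).$$

Fix a $t$ whose term is at most $\log(K+1)/L$. Write $V=W_{\le t}$ and $W=W_{t+1}$. Let $\eta(\cdot\mid X,V)$ be the conditional law of $Y$ given $(X,V)$, and draw $\tilde Y$ from it with fresh randomness. Pinsker's inequality gives

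$$(V,W,X,Y)\approx_\gamma(V,W,X,\tilde Y). \tag{12}$$

Let $W^-$ be $W$ without the last draw from each training class. Those last draws can be used to carry out $\mathsf T$ on both sides of (12). Combining the result with (11),

$$(V,W^-,X,Y)\approx_{\beta+\gamma}(V,W^-,\mathsf T(X,\tilde Y)). \tag{13}$$

Let $\Gamma$ be the conditional law of $\mathsf T(X,\tilde Y)$ given $(D,V)$. It is a labeled test law of the form (1), whose class laws are the empirical training laws.

*Step 3: the whole subsample can be replaced.* Consider the input that $\phi^M$ passes to $\phi$ when predicting at $X$, together with the label $Y$. First replace $(X,Y)$ by a draw from $\Gamma$. Then replace the other $m-1$ cohort features, one at a time, by the features of fresh draws from $\Gamma$.

At each replacement, the entries that are not being replaced can be generated from $(V,W^-)$ and independent randomness. Indeed, they involve no true test label. A draw from $\Gamma$ needs only $V$, one cohort draw, and one training draw per class. The block $W^-$ has enough draws, because $n_k+m-1\le L-1$.

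By (13), the $m$ replacements cost at most $m(\beta+\gamma)$ in total variation. Given $(D,V)$, the result is an independent GLS sample.

*Step 4: the outlier fraction is nearly right.* The outlier mass of $\Gamma$ is

$$\tilde\delta=\frac1M\sum_i\eta(R\mid X_i,V).$$

Let $\hat\delta$ be the corresponding average over the $L$ cohort draws in $W$. Then $\mathbb E|\hat\delta-\tilde\delta|\le1/(2\sqrt L)\le\gamma$.

Put $c=1-\rho$ and $E=\{\hat\delta>c\}$. The true outlier fraction is at most $c$, so (12) gives

$$\mathbb E[\mathbf 1_E\tilde\delta]=\mathbb P[E,\tilde Y=R]\le\mathbb P[E,Y=R]+\gamma\le c\,\mathbb P(E)+\gamma.$$

Pointwise, $(\tilde\delta-c)_+\le\mathbf 1_E(\tilde\delta-c)+|\hat\delta-\tilde\delta|$. Therefore $\mathbb E(\tilde\delta-c)_+\le2\gamma$.

Move the excess mass $(\tilde\delta-c)_+$ from the outliers to class 1. This costs at most $2m\gamma$ more, and yields a mixture of $\mathrm{GLS}(\rho)$ samples.

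*Conclusion.* The statistic $\mathbf 1\{Y\ne R\}(\phi_{1Y}-\alpha)$ takes values in an interval of length one. Its mean under the final mixture is nonpositive, because $\phi$ is valid. Hence

$$\mathrm{Ex}_\alpha(\phi^M)/M\le m(\beta+3\gamma)\le12\,m\sqrt{\log(K+1)}\,M^{-1/5},$$

where we used $\beta\le8M^{-1/5}$. There are at least $\rho M$ inliers, so $\mathrm{Ex}_{\alpha+\varepsilon_M}(\phi^M)\le0$. ∎

### A.4 Proof of Theorem 3.5

We need an algebraic fact. It follows from the reducedness of varieties of complexes (De Concini and Strickland, 1981). We include a direct proof by the standard highest-weight method.

**Lemma A.1.** *Let $A=(A_{kz})$ be a matrix of real variables, with rows $k=0,\dots,K$ and finitely many columns. Let $e(A)=(e_0,\dots,e_K)$ be a vector of polynomials such that*

$$v^\top A=0\quad\Longrightarrow\quad v^\top e(A)=0. \tag{14}$$

*Then $e=Ah$ for a vector $h$ of polynomials.*

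*Proof.* Scaling $A$ shows that (14) passes to homogeneous components, so fix a total degree. Let $\mathcal N$ be the finite-dimensional space of solutions of (14) of that degree. It contains the space $\mathcal M$ of vectors $Ah$ of that degree.

Give polynomials the inner product in which monomials are orthogonal and $\|A^a\|^2=\prod_{k,z}a_{kz}!$. Multiplication by $A_{kz}$ is then adjoint to $\partial_{kz}=\partial/\partial A_{kz}$. So the orthogonal complement of $\mathcal M$ in $\mathcal N$ is

$$\mathcal H=\Big\{e\in\mathcal N:\ \sum_l\partial_{lz}e_l=0\ \text{ for all }z\Big\}.$$

We must show that $\mathcal H=0$.

For an invertible matrix $g$, the map $e(A)\mapsto g^{-1}e(gA)$ preserves (14). By the chain rule it also preserves $\mathcal H$. Taking $g$ diagonal shows that $\mathcal H$ is spanned by weight vectors. Here $e$ has *weight* $w$ if each $e_j$ is homogeneous of degree $w_l+\mathbf 1\{j=l\}$ in row $l$, for every $l$.

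Write $\Delta_{kl}=\sum_zA_{kz}\partial_{lz}$. For $k\ne l$, let $g$ add $t$ times row $k$ to row $l$, and differentiate at $t=0$. This shows that $\mathcal H$ is preserved by the operator

$$(\mathcal L_{kl}e)_j=\Delta_{kl}e_j-\mathbf 1\{j=l\}e_k.$$

This operator raises $w_k$ by one and lowers $w_l$ by one.

Suppose $\mathcal H\ne0$, and choose a nonzero weight vector $e\in\mathcal H$ with lexicographically largest weight. Then $\mathcal L_{kl}e=0$ for $k<l$. In particular, $\Delta_{kl}e_l=e_k$ for $k<l$.

Let $k$ be the first index with $e_k\ne0$, and let $d$ be the degree of $e_k$ in row $k$. By (14), $e_k$ vanishes whenever row $k$ does, so $d\ge1$. Euler's identity gives $\Delta_{kk}e_k=de_k$. Therefore

$$0=\sum_zA_{kz}\sum_l\partial_{lz}e_l=\sum_l\Delta_{kl}e_l=(d+K-k)\,e_k,$$

a contradiction. ∎

Both sufficiency claims in Theorem 3.5 follow from (9), which then holds with equality.

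For necessity, restrict the features to an arbitrary finite set $\mathcal Z$, which indexes the columns of $A$. Let $f(D)$ be symmetric in the cohort entries $x_2,\dots,x_m$. For $0\le k\le K$, define

$$[f]_k(A)=\sum_Df(D)\,A_{k,x_1}\prod_{i=2}^mA_{0,x_i}\prod_{l=1}^K\prod_{j=1}^{n_l}A_{l,x_{lj}},$$

where the sum runs over ordered data sets with entries in $\mathcal Z$. Let $D_{1\leftrightarrow i}$ be $D$ with cohort entries 1 and $i$ interchanged. Comparing coefficients of monomials gives

$$[f]_k=0\iff S_{1k}f=0\quad(k\ge1),\qquad [f]_0=0\iff\sum_if(D_{1\leftrightarrow i})\equiv0. \tag{15}$$

Put $e_0=0$ and $e_k=[\phi_{1k}-\alpha]_k$ for $k\ge1$. When the rows of $A$ are $Q,P_1,\dots,P_K$, exactness says that

$$\sum_{k=1}^K\tilde\pi_ke_k(A)=0. \tag{16}$$

**(a)** Take positive rows $A_k=t_kP_k$ and positive numbers $\pi_k$, and write $A_0=\sum_k\pi_kA_k=cQ$. Here $P_k$ and $Q$ are probability vectors. By homogeneity and (16),

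$$\sum_k\pi_ke_k(A)=c^m\prod_lt_l^{n_l}\sum_k\frac{\pi_kt_k}{c}\,e_k(Q,P_1,\dots,P_K)=0.$$

The left side is a polynomial in $\pi,A_1,\dots,A_K$, so it vanishes for all real values. This proves (14) when $v_0\ne0$.

For any other $v\neq0$ with $v^\top A=0$, take $v'\to v$ with $v'_0\ne0$, and put $A'=A-v'v'^\top A/\|v'\|^2$. Then $v'^\top A'=0$ and $A'\to A$, so (14) follows by continuity.

Lemma A.1 now gives $e=Ah$. We may keep only the component of $h$ of degree $m-1$ in row 0 and degree $n_l$ in row $l$. Writing each $h_z$ with symmetric coefficients gives a function $f(D)$, with $z$ in the role of $x_1$, such that $[f]_k=e_k$ for all $k=0,\dots,K$.

By (15) and the symmetry of $\phi$, the functions $f_i(D)=f(D_{1\leftrightarrow i})$ satisfy

$$\sum_if_i=0,\qquad S_{ik}f_i=S_{ik}(\phi_{ik}-\alpha).$$

Since $\mathcal Z$ was arbitrary, system (10) with $\ell=m$ and with equalities is feasible for every list $z$. Selecting its least-norm solution as in Appendix A.2 gives the required bounded measurable $b_i$.

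**(b)** Choose strictly positive probability vectors $P_k,P_R$ on $\mathcal Z$, positive weights $\tilde\pi_k$, and $0<\delta<1-\rho$. Then $Q>\sum_k\tilde\pi_kP_k$ in every entry.

Small independent perturbations of $\tilde\pi$ and of the probability vectors $Q,P_1,\dots,P_K$ therefore still define a law in $\mathrm{GLS}(\rho)$, with $\delta P_R$ absorbing the difference. Varying $\tilde\pi$ in (16) shows that each $e_k$ vanishes on a relatively open set of stochastic matrices. It is a polynomial that is homogeneous in each row, so $e_k=0$.

By (15) and symmetry, $S_{ik}\phi_{ik}=\alpha$ on every data set with entries in $\mathcal Z$, and hence on every data set. ∎
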